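# Robust Transfer in Bandits Costs the Regret of One Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of protecting a multi-task bandit algorithm against the failure of its assumptions. Suppose that $T$ tasks are played concurrently for $N$ rounds, and that a single-task learner has regret $\rho\sqrt N$ on each. We give a reduction that turns any multi-task algorithm with regret guarantee $R$ into one with regret $2R+\rho\sqrt N$ when that guarantee applies, and $\widetilde O(T\rho\sqrt N)$ always. The additive cost is the regret of one task, however many tasks there are, and it is optimal up to logarithmic factors. The reduction is efficient and assumes no relation among the tasks. It covers linear bandits, episodic reinforcement learning, and rewards chosen by an oblivious adversary. This solves the robustness problem of Yang, Hu, Lee and Du (2021). The reduction also shows that oracle-rate model selection for contextual bandits, which is impossible for one task, is possible on average over many unrelated tasks. For a policy class $\Pi$, about $\sqrt{\log|\Pi|}$ tasks are necessary and sufficient.

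## 1 Introduction

This paper asks whether sharing information across sequential decision problems can be made safe. Yang et al. (2021) showed that sharing can help substantially. For $T$ linear bandits in dimension $d$ with Gaussian contexts, a common $k$-dimensional representation lowers the regret from $\widetilde O(T\sqrt{dN})$ to $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$. Gains of this kind are now known for other action sets and for reinforcement learning.

These algorithms can suffer linear regret when the representation does not exist. Yang et al. also observed negative transfer in their experiments. They asked for an algorithm that keeps the improved bound when the representation exists and matches independent learning when it does not.

There is a good reason to expect a negative answer. A multi-task algorithm saves regret by exploring less, and exploration is what would reveal that its model is wrong. In a single bandit, improving on the minimax regret at a favored instance by some factor generally worsens the worst case by the same factor (Lattimore, 2015). We address the following question:

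> **How much regret must be paid to make sure that transfer does not hurt?**

We show that the additive price need only be paid for one task. This is a bandit analogue of Stein's phenomenon. For $T\ge3$ unrelated Gaussian means with unit noise, the estimator of James and Stein (1961) has risk at most $\min\{\|\theta-\theta_0\|^2+2,\,T\}$ for any chosen target $\theta_0$. In our result the target is an arbitrary learning algorithm, and the learner must pay for its data.

**Our Contributions.**

- We give a black-box reduction that keeps the guarantee of any multi-task algorithm, up to a factor of two and a chosen premium $\omega$. Its worst-case regret is $\widetilde O(T\rho\sqrt N+T\rho^2N/\omega)+\omega$ (Theorem 1).
- Taking $\omega=\rho\sqrt N$ answers the question of Yang et al. for finite and infinite action sets (Corollary 2). The trade-off is optimal up to logarithmic factors (Theorem 3).
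- For $K$-action contextual bandits with obliviously chosen rewards, one algorithm competes with every tuple of policies. If their description lengths are $\ell_1,\dots,\ell_T$, its regret is $\widetilde O\big(\sqrt{KNT\sum_t\ell_t}+\sqrt{KN}\max_t\ell_t\big)$ (Theorem 4). Both terms are necessary (Theorems 3 and 5).

**Organization.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the reduction and its guarantees. Section 5 treats model selection, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

Following Yang et al. (2021), Hu et al. (2021) treated general action sets and linear reinforcement learning, and Yang et al. (2022) improved the rate on the unit ball. These algorithms assume that the representation exists. Cella et al. (2023) adapt to its rank when the contexts are stochastic and diverse enough for greedy play. Their result settles robustness in that setting, where no deliberate exploration is needed.

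Other robust transfer results use the structure of a particular model. Examples are tiered learning (Huang and He, 2023) and multi-task regression (Kim, 2026). Wang et al. (2021) adapt to the unknown dissimilarity of multi-armed tasks through Corral, at a cost in the regret bound. The closest bandit result is that of Cutkosky et al. (2022), who use the curvature of the unit ball to check a fixed hint at cost $\widetilde O(\sqrt N)$ per task. Our reduction uses no geometry, and its cost per task tends to zero.

General methods for combining bandit algorithms (Agarwal et al., 2017; Pacchiano et al., 2020) keep a bound $R$ at the price of raising a larger bound $R'$ to $R'^2/R$. In our problem they would lose in the worst case the very factor that transfer gains. Foster et al. (2020) asked whether such a loss can be avoided for nested policy classes, and Marinov and Zimmert (2021) showed that it cannot for one task. Khodak et al. (2023) tune particular mirror-descent algorithms over a sequence of bandit tasks.

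We borrow three ideas.

- Estimating a sum by measuring its terms at random precisions is *precision sampling* (Andoni et al., 2011).
- Randomly scheduled black-box copies of a learner detect change in Wei and Luo (2021).
- Doubling the weight of a learner only when earlier gains can pay for it is the *phased aggression* of Even-Dar et al. (2008), devised for full information.

Our contribution is to show that randomizing over tasks makes this kind of guarantee possible under bandit feedback.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Let $\iota=C_0\log(2NT)$, where $C_0$ is a sufficiently large numerical constant. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\iota$ and, for linear bandits, of $\log d$.

**Problem Setup.** A *cell* is a pair $(n,t)\in[N]\times[T]$. In round $n$ the player sees a context for each task, which includes its action set, and chooses actions $a_{n,1},\dots,a_{n,T}$. Each cell then returns an observation. The observation contains a reward $r_{n,t}\in[0,1]$ with mean $f_{n,t}(a_{n,t})$, and may contain other information.

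A *comparator* is a fixed array of actions $u=(u_{n,t})$, which may depend on the instance. The regret against it is
$$R^{N,T}(u)=\sum_{n=1}^N\sum_{t=1}^T\big[f_{n,t}(u_{n,t})-f_{n,t}(a_{n,t})\big].$$
We omit $u$ when it is optimal in every cell. Episodic reinforcement learning is a special case: a round is an episode, an action is a policy, and the observation is the trajectory.

We use learners as black boxes. We may ask a learner for a proposal, and then either give it the resulting observation or restore its previous state.

To measure a multi-task algorithm $\mathcal A$, delete each round independently with probability $1/2$ and run $\mathcal A$ on the rest. Let $\bar R(\mathcal A,u)$ be the expected maximum, over all prefixes of this run, of its regret against $u$. For optimal $u$, this is simply its expected regret on the shortened instance. It is then bounded by any $N$-round guarantee for fixed, i.i.d. or arbitrary contexts.

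**Assumptions.** We make one assumption about the environment.

**Assumption 1 (Oblivious Environment).** The contexts and the observation laws of all actions in all cells are fixed before play. Each observation is drawn independently of the past and of the other cells, given the action played.

Random contexts are handled by conditioning on them.

A *baseline* is a single-task learner that also receives an *advice* action in each round. Let $v$ be a sequence of actions on task $t$, either fixed or equal to the advice. The baseline has *coefficient $c$ against $v$* if the following holds for every subsequence of rounds $n_1<n_2<\cdots$ and every advice sequence fixed in advance. With probability at least $1-e^{-\iota}$, its actions $b_1,b_2,\dots$ on that subsequence satisfy
$$\sum_{i\le m}\big[f_{n_i,t}(v_{n_i})-f_{n_i,t}(b_i)\big]\le c\sqrt m\qquad\text{for all }m.\tag{1}$$

**Definition 1 (Valid Baseline).** A baseline with *scale* $\rho$ is *valid for $u$* if:

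- on every task, it has coefficient $\rho$ against the advice; and
- on task $t$, it has a coefficient $c_t\ge1$ against $u_{\cdot,t}$, where $\sum_tc_t\le T\rho$.

The player knows $\rho$ but not the $c_t$. We may take $1\le\rho\le\sqrt N$, since every learner has coefficient $\sqrt N$.

Any learner with a high-probability regret bound $\rho\sqrt m$ against the optimal actions is valid for every $u$, with $c_t=\rho$. It can ignore the advice. For adversarial rewards, one adds the advice as an extra expert (Appendix D).

## 4 Main Results for Robust Transfer

Our algorithm takes a multi-task algorithm $\mathcal A$, a premium $\omega\ge1$, and baselines $\mathcal B_1,\dots,\mathcal B_L$ with scales $\rho_1\le\dots\le\rho_L$, where $L\le\log_2(2N)$. Robust transfer needs only $L=1$. Define
$$Q=\{2^{-i}:1\le i\le\lceil\log_2(2N)\rceil\},\qquad \alpha=\frac1{2L|Q|},\qquad \kappa=\frac{8\iota}{\alpha},\qquad \xi_q=\kappa\sqrt{N/q},$$
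$$D_j=52\,\iota^2|Q|\,T\rho_j\sqrt N,\qquad \Lambda_j=12D_j/\alpha.$$
Let $p_j$ be the largest power of two not exceeding $\min\{1,\omega/(4LD_j)\}$, and let $s_{j,q}=\min\{1,p_j/\sqrt q\}$.

---

**Algorithm 1. AIP: Audit, Invest, Promote**

The *incumbent* is initially $\mathcal A$, which has level $0$. Every level $j$ above the incumbent's is *alive*. It runs through epochs with parameters $p=p_j,2p_j,\dots,1$.

*At the start of an epoch of level $j$,* create a fresh copy of $\mathcal B_j$ for each $(q,t)\in Q\times[T]$, called a *probe*. Independently mark each probe as an *auditor* with probability $s_{j,q}$ and as an *investor* with probability $p$. Only marked probes are run.

*In each round:*

1. The incumbent proposes actions $h_{n,t}$. Each marked probe proposes an action $b$, with $h_{n,t}$ as its advice.
2. Draw the type of the round: *main* with probability $1/2$, and each $(j,q)\in[L]\times Q$ with probability $\alpha$.
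3. In a main round, play $h_{n,t}$ on every task and update the incumbent.
4. In a round of type $(j,q)$, each cell is independently a *training* cell with probability $q$, and is *free* otherwise. Play $h_{n,t}$, with two exceptions concerning the probe $(j,q,t)$:
   - If it is marked and the cell is a training cell, play its proposal and update it.
   - If it is an investor and the cell is free, let its own two-armed Exp3 choose between $h_{n,t}$ and $b$. Update only Exp3.
5. Restore every learner that was not updated. Each marked probe computes, over the current epoch of its level,
$$\widehat G=\frac1{\alpha q}\sum_{\text{its training cells}}r_{n,t}-2\sum_{\text{main rounds}}r_{n,t},\qquad Y=(\widehat G-\xi_q)_+.$$
If $\widehat G<-(\rho_j+2)\xi_q$, the probe *retires*: from then on it proposes the advice.
6. For each alive level $j$ and each $q$, sum over the auditors with rate $q$:
$$S_{j,q}=\begin{cases}\sum Y&\text{if }s_{j,q}=1,\\ \sum\min\{Y/s_{j,q},\ \Lambda_j/(6\iota)\}&\text{if }s_{j,q}<1.\end{cases}$$
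If some $S_{j,q}\ge\Lambda_j$, level $j$ raises an *alarm* and its epoch ends.
7. If an alarm ends an epoch with $p=1$, *promote* level $j$, choosing the highest if there are several. The new incumbent consists of fresh copies of $\mathcal B_j$, one per task, with arbitrary fixed advice.

---

The algorithm runs at most $L|Q|$ probes per task, so it is efficient whenever its inputs are.

**Theorem 1 (Regret of Algorithm 1).** *Let Assumption 1 hold. Suppose that $\mathcal B_j$ is valid for $u$ for every $j\ge j_*$, and let $c_{\max}$ be the largest coefficient $c_t$ of $\mathcal B_{j_*}$. Then*
$$\mathbb E[R^{N,T}(u)]\le\omega+\widetilde O\Big(T\rho_{j_*}\sqrt N+\frac{T\rho_{j_*}c_{\max}N}{\omega}\Big).\tag{2}$$
*If $j_*=1$, then also*
$$\mathbb E[R^{N,T}(u)]\le2\bar R(\mathcal A,u)+\omega.\tag{3}$$

Nothing is assumed about $\mathcal A$ or about the baselines below $j_*$. In particular, the algorithm is not told a regret bound for $\mathcal A$. With one baseline, $c_t=\rho$ and $\omega=\rho\sqrt N$, the theorem reads
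$$\mathbb E[R^{N,T}(u)]\le\min\Big\{2\bar R(\mathcal A,u)+\rho\sqrt N,\ \widetilde O(T\rho\sqrt N)\Big\}.$$

The proof, in Appendix A, rests on two observations.

The first explains why the premium does not grow with $T$. To notice that the incumbent has regret $\lambda$ on a task, it suffices to train a baseline on a fraction $q\approx\rho^2N/\lambda^2$ of the rounds. This costs about $\rho^2N/\lambda$. If such tasks account for a total regret of $T\rho\sqrt N$, they form a fraction $\rho\sqrt N/\lambda$ of all tasks. A sample of $\lambda/(\rho\sqrt N)$ tasks is therefore likely to contain one. The sample size times the cost per task is $\rho\sqrt N$, whatever $\lambda$ is.

The second concerns the cost of switching. Evidence that the incumbent has been beaten does not by itself justify paying $T\rho\sqrt N$ to replace it. The probes may have beaten the comparator too, and the incumbent may be optimal from now on. However, the investors are sampled from the same probes as the auditors. An alarm thus certifies that the investors have already earned, in expectation, enough to pay for the next epoch or for the promotion.

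We now apply the theorem to the model of Yang et al.

**Corollary 2 (Robust Representation Learning).** *Consider $T$ linear bandits with arbitrary parameters $\|\theta_t\|\le1$, $1$-sub-Gaussian noise, and compact action sets in the unit ball fixed in advance. Let $\rho=\sqrt d$ if each set has $\mathrm{poly}(d)$ actions, and $\rho=d$ otherwise. For every multi-task algorithm $\mathcal A$, there is an algorithm with*
$$\mathbb E[R^{N,T}]\le\min\Big\{2\bar R(\mathcal A)+\widetilde O(\rho\sqrt N),\ \widetilde O(T\rho\sqrt N)\Big\}.$$
*The same holds for the Gaussian contexts of Yang et al. (2021).*

The bounds of Yang et al. (2021, 2022) and Hu et al. (2021) are all at least $\rho\sqrt{kNT}$, so they absorb the premium. For example, the algorithm of Hu et al. yields one with regret $\widetilde O(T\sqrt{dkN}+d\sqrt{kNT})$ when a $k$-dimensional representation exists, and $\widetilde O(Td\sqrt N)$ in all cases. The corollary equally protects against a lack of task diversity or a failure of non-convex optimization.

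The next theorem shows that the trade-off in Theorem 1 cannot be improved in general. A policy is a map from contexts to actions.

**Theorem 3 (Lower Bound for Robust Transfer).** *There is a numerical constant $c>0$ with the following property. Let $N\ge32$ and $2\le\ell\le N$ be integers, and put $\ell'=c\ell/\log N$. There are a two-action context sequence, a policy $\pi_0$, and a class $\Pi$ with $\log|\Pi|\le\ell\log(2N)$, for which the following holds.*

*Let $\ell'T\le\omega\le T\sqrt{\ell'N}/100$. Suppose an algorithm has expected regret at most $\omega$ whenever $\pi_0$ is optimal in every cell. Then there is an instance in which $\pi_0$ is optimal on all tasks but one, a member of $\Pi$ is optimal on that task, and the expected regret on that task alone is at least*
$$\frac{\ell'NT}{6400\,\omega}.$$

This class has a baseline of scale $\rho=\widetilde O(\sqrt\ell)$, by Lemma 6. The lower bound is therefore $\widetilde\Omega(T\rho^2N/\omega)$, which matches (2). For long horizons, a premium of $\widetilde\Omega(\rho\sqrt N)$ is thus needed to match independent learning. The theorem also shows that, as in Stein's phenomenon, the protection applies to the total and cannot be given to each task separately.

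## 5 Extension to Model Selection

Theorem 1 is useful even when the tasks share nothing but a level of difficulty. Consider nested models whose learners have regret $\rho_j\sqrt m$ when model $j$ is correct. Keeping the largest model in each dyadic range of $\rho_j$ leaves at most $\log_2(2N)$ levels. If all tasks lie in an unknown model $j_*$, then (2) with $\omega=T\sqrt N$ gives
$$\mathbb E[R^{N,T}]=\widetilde O\big(T\rho_{j_*}\sqrt N+\rho_{j_*}^2\sqrt N\big).$$
The second term is the usual penalty for bandit model selection. Here it is paid once for all $T$ tasks.

The next theorem removes realizability and lets the difficulty vary across tasks. Let $\mu$ be a prior with full support on a countable class of policies, and put $\ell(\pi)=1+\log(1/\mu(\pi))$.

**Theorem 4 (Regret for Model Selection).** *Let Assumption 1 hold with $K$ actions per cell. There is one algorithm such that, for every tuple of policies $\pi_1,\dots,\pi_T$,*
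$$\mathbb E[R^{N,T}(\pi_1,\dots,\pi_T)]=\widetilde O\Bigg(\sqrt{KNT\sum_{t=1}^T\ell(\pi_t)}+\sqrt{KN}\,\max_t\ell(\pi_t)\Bigg).$$

For strictly nested finite classes $\Pi_1\subset\Pi_2\subset\cdots$ with $|\Pi_1|\ge2$, let $\mu$ mix their uniform distributions with weights proportional to $j^{-2}$. The average regret against each task's best policy in $\Pi_j$ is then
$$\widetilde O\Big(\sqrt{KN\log|\Pi_j|}\Big),\qquad\text{simultaneously for all $j$ with }T\ge\sqrt{\log|\Pi_j|}.$$
This is the guarantee that Foster et al. (2020) asked for, averaged over tasks.

The condition on $T$ is sharp up to logarithmic factors. To see this, apply Theorem 3 with $\omega=T\sqrt N$ times a polylogarithmic factor. Any algorithm with the oracle rate against $\pi_0$ must then suffer $\widetilde\Omega(\ell\sqrt N)$ against $\Pi\cup\{\pi_0\}$. This is the second term of Theorem 4, and it exceeds $T\sqrt{\ell N}$ when $T\ll\sqrt\ell$. The first term is necessary as well.

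**Theorem 5 (Lower Bound for Model Selection).** *Take $\pi_0$, $\Pi$ and $\ell'$ from Theorem 3, and let $8\ell'/N\le\phi\le1/2$. There is a distribution over instances in which each task independently has an optimal policy in $\Pi$ with probability $\phi$, and optimal policy $\pi_0$ otherwise, such that every algorithm has*
$$\mathbb E[R^{N,T}]=\Omega\big(T\sqrt{\phi\ell'N}\big).$$

Put half of $\mu$ on $\pi_0$ and spread the rest uniformly over $\Pi$. For $\phi\ell\ge1$, Theorem 5 matches the first term of Theorem 4. In particular, that term cannot be replaced by $\sum_t\sqrt{KN\ell(\pi_t)}$, which is smaller by about $\ell^{1/4}$ when $\phi=\ell^{-1/2}$.

## 6 Conclusion

Any multi-task algorithm can be protected against negative transfer for a factor of two and the regret of a single task. The same mechanism removes the price of model selection once there are enough tasks. Three questions remain.

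**Adaptive Environments.** Our analysis needs the environment not to react to the choice of auditors. We do not determine how much reaction can be tolerated.

**High-Probability Guarantees.** The bound (3) holds in expectation, and the investors' gains may come from rare events. A high-probability version may require a larger premium.

**Sharp Factors.** Our logarithmic factors are large, and we have not tested the algorithm empirically. It would be interesting to know how closely one can approach the exact domination achieved by the James–Stein estimator.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
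- L. Cella, K. Lounici, G. Pacreau, M. Pontil. Multi-task representation learning with stochastic linear bandits. AISTATS, 2023.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. ALT, 2022.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- D. Foster, A. Krishnamurthy, H. Luo. Open problem: Model selection for contextual bandits. COLT, 2020.
- E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 2018.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
- J. Huang, N. He. Robust knowledge transfer in tiered reinforcement learning. arXiv:2302.05534, 2023.
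- W. James, C. Stein. Estimation with quadratic loss. Fourth Berkeley Symposium, 1961.
- M. Khodak et al. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.
- S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- A. Pacchiano et al. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC, 2021.
- Z. Wang, C. Zhang, M. K. Singh, L. Riek, K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. AISTATS, 2021.
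- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- J. Yang, W. Hu, J. D. Lee, S. S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
- J. Yang, Q. Lei, J. D. Lee, S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

## Appendix A. Proof of Theorem 1

Since $\omega\ge1$ and $\rho_j\le\sqrt N$, level $j$ has at most $1+\log_2(8LD_j)\le\iota$ epochs when $C_0$ is large enough.

We begin with a coupling. Draw the following independently before play:

- the type of every round;
- for every cell, a uniform variable that decides whether it is training or free, and a seed that determines the observation of any action;
- the marks of every possible probe;
- the internal randomness of every learner in every round.

Let *system $j-1$* be the algorithm run on this randomness with the levels $j,\dots,L$ switched off and all constants unchanged. A level affects the incumbent only by being promoted. Hence, while level $j$ is alive, the actual incumbent is that of system $j-1$.

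Simulate every probe of level $j$, marked or not, from the start of its epoch until round $N$. The simulation uses the proposals and main-round rewards of system $j-1$. It agrees with the actual behavior of a marked probe throughout its epoch. This construction has two independence properties.

**(I1)** The auditor marks of an epoch are independent of its starting round and of its simulated probes.

**(I2)** Let $\mathcal H$ be generated by all the randomness except the investor marks, the randomness of Exp3, and the seeds of free cells. Then the incumbents, simulated probes, alarms and epoch boundaries are $\mathcal H$-measurable.

For a simulated probe $(j,q,t)$ and a round $n$, take sums from the start of its epoch to $n$, and define
$$X=\sum_i\big[f_{i,t}(u_{i,t})-f_{i,t}(h_{i,t})\big],\qquad G=\sum_i\big[f_{i,t}(b_i)-f_{i,t}(h_{i,t})\big].$$
Let $G^{\rm tr}$ and $G^{\rm fr}$ be the parts of $G$ from the training and free cells of rounds of type $(j,q)$. Define $X^{\rm tr}$ in the same way. Let $m$ be the number of these training cells, and put $\beta=\alpha q$.

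Let $\bar S_{j,q}$ be the mean of $S_{j,q}$ over the auditor marks:
$$\bar S_{j,q}=\begin{cases}\sum_{t}Y_t&\text{if }s_{j,q}=1,\\ \sum_t\min\{Y_t,\ s_{j,q}\Lambda_j/(6\iota)\}&\text{if }s_{j,q}<1.\end{cases}$$

**Lemma 1.** *There is an event $\mathcal E\in\mathcal H$ with $\Pr[\mathcal E^c]\le1/(6LNT)$ on which the following hold for all epochs and rounds.*

*(a) Every probe satisfies $\sqrt m/\beta\le\xi_q$ and*
$$|\widehat G-G|\le\xi_q,\qquad|G^{\rm tr}/\beta-G|\le\xi_q,\qquad\big|(X^{\rm tr}-G^{\rm tr})/\beta-(X-G)\big|\le\xi_q.$$

*(b) Every probe satisfies $(G^{\rm fr})_+\ge\frac\alpha2G_+-\sqrt{2N\iota}$.*

*(c) If $S_{j,q}\ge\Lambda_j$, then $\bar S_{j,q}\ge\Lambda_j/2$. If $S_{j,q}<\Lambda_j$, then $\bar S_{j,q}\le2\Lambda_j$.*

*(d) Every probe of level $j_*$ satisfies $-G^{\rm tr}\le\rho_{j_*}\sqrt m$ and $X^{\rm tr}-G^{\rm tr}\le c_t\sqrt m$, up to and including the round in which it retires, if it does.*

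*(e) An incumbent of level $j\ge j_*$ has regret at most $T\rho_j\sqrt N$ against $u$ on every prefix of its main rounds.*

*Proof.* (a) Proposals are made before the type of the round and the training cells are drawn. Let $z_i\in[-1,1]$ be the reward that $b_i$ would receive, or a quantity determined by the proposals. Let $\bar z_i$ be its conditional mean given the past and the proposals. The variables $\mathbb 1\{\text{training}\}z_i/\beta-\bar z_i$ are martingale differences, bounded by $2/\beta$ and with conditional variance at most $1/\beta$.

By Freedman's inequality, with probability at least $1-2e^{-\iota}$ all their partial sums are bounded in absolute value by
$$\sqrt{2N\iota/\beta}+\frac{4\iota}{3\beta}\le\frac58\xi_q.$$
Here we used $q\ge1/(4N)$, which gives $1/q\le2\sqrt{N/q}$.

By Azuma's inequality, with the same probability, twice the sum of the main-round rewards stays within $2\sqrt{2N\iota}\le\frac38\xi_q$ of $\sum_if_{i,t}(h_{i,t})$. These two bounds give the three displayed inequalities.

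Taking $z_i=1$ gives $m\le\beta(N+\xi_q)$. Since $N/\beta\le\xi_q^2/2$ and $1/\beta\le\xi_q/2$, we obtain $m/\beta^2\le\xi_q^2$.

(b) The process $G^{\rm fr}-\alpha(1-q)G$ is a martingale with increments in $[-1,1]$. Apply Azuma's inequality and use $q\le1/2$.

(c) The claim is immediate if $s_{j,q}=1$. Otherwise, condition on the simulated probes and fix a round. By (I1), $S_{j,q}$ is a sum of independent variables in $[0,\Lambda_j/(6\iota)]$ with mean $\bar S_{j,q}$. By the multiplicative Chernoff bounds, each implication fails with probability at most $e^{-\iota}$.

(d) Condition on the round types, the locations of the training cells, the proposals of system $j_*-1$, and the starting round of the epoch. This fixes the probe's subsequence of rounds and its advice. The probe's own randomness and the seeds of its training cells remain independent of the conditioning. So (1) applies for as long as the probe follows $\mathcal B_{j_*}$.

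(e) Condition on the round types and the round of promotion. Apply (1) on each task and sum the coefficients.

There are $O(L\iota|Q|(N+T))$ events in all, each failing with probability at most $2e^{-\iota}$. A union bound completes the proof. ∎

The next lemma says that a probe has limited losses, and that a valid probe sees the regret of the incumbent.

**Lemma 2.** *On $\mathcal E$, every probe $(j,q,t)$ always satisfies*
$$Y\le G_+\qquad\text{and}\qquad G^{\rm tr}\ge-48\,\iota\rho_j\sqrt{qN}.$$
*A probe of level $j_*$ never retires, and it satisfies $Y\ge X-4c_t\xi_q$.*

*Proof.* The first inequality follows from $\widehat G\le G+\xi_q$.

Before the round of retirement, $G^{\rm tr}/\beta\ge\widehat G-2\xi_q\ge-(\rho_j+4)\xi_q$. That round lowers $G^{\rm tr}$ by at most $1$, and later rounds do not change it. Since $\beta\xi_q=8\iota\sqrt{qN}\ge1$, we obtain $G^{\rm tr}\ge-6\rho_j\beta\xi_q$. This is the second inequality.

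If a probe of level $j_*$ retired, then in that round Lemma 1(a) and (d) would give
$$\widehat G\ge-\rho_{j_*}\sqrt m/\beta-2\xi_q\ge-(\rho_{j_*}+2)\xi_q,$$
contradicting the retirement rule. So Lemma 1(d) holds in all rounds, and $X-G\le(c_t+1)\xi_q$. Finally, $Y\ge G-2\xi_q\ge X-4c_t\xi_q$. ∎

**Lemma 3 (Auditing).** *On $\mathcal E$, after any round in which level $j_*$ is alive and raises no alarm,*
$$\sum_tX_t\le B:=12\kappa T\rho_{j_*}\sqrt N+|Q|\Big(4\Lambda_{j_*}+\frac{144\,\iota\kappa\,c_{\max}\sqrt N}{p_{j_*}}\Big).$$

*Proof.* Write $j=j_*$. The tasks with $X_t\le8c_t\xi_{1/2}$ contribute at most $8\sqrt2\,\kappa T\rho_j\sqrt N$.

For each other task, let $q(t)$ be the smallest $q\in Q$ with $8c_t\xi_q\le X_t$. The smallest element of $Q$ has $\xi_q>N\ge X_t$, so $q(t)/2\in Q$. By minimality and Lemma 2, the probe with rate $q(t)$ satisfies
$$X_t<12\kappa c_t\sqrt{N/q(t)}\qquad\text{and}\qquad Y_t\ge X_t/2.$$

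Fix $q$ and let $I=\{t:q(t)=q\}$. There is no alarm, so $\bar S_{j,q}\le2\Lambda_j$. If $s_{j,q}=1$, this gives $\sum_{t\in I}X_t\le4\Lambda_j$.

Otherwise, $s_{j,q}=p_j/\sqrt q\ge p_jX_t/(12\kappa c_{\max}\sqrt N)$ for every $t\in I$. Hence
$$2\Lambda_j\ge\sum_{t\in I}X_t\cdot\min\Big\{\frac12,\ \frac{p_j\Lambda_j}{72\,\iota\kappa\,c_{\max}\sqrt N}\Big\}.$$
Rearrange and sum over $q$. ∎

Let $\Gamma_j$ be the sum of $f_{n,t}(a_{n,t})-f_{n,t}(h_{n,t})$ over all cells in rounds of the types $(j,\cdot)$, where $h$ is the actual incumbent's proposal. Let $P_j$ be the event that level $j$ is promoted.

**Lemma 4 (Investing).** *For every level $j$,*
$$\mathbb E[\Gamma_j\mathbb 1_{\mathcal E}]\ge2D_j\Pr[P_j\cap\mathcal E]-\frac{\omega}{2L}.$$

*Proof.* By Lemma 2, all losses in training cells are covered if we charge $48\iota\rho_j\sqrt{qN}$ to each auditor mark and to each investor mark. The expected charge to auditor marks, over all possible epochs, is at most
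$$\iota\sum_{q\in Q}Ts_{j,q}\cdot48\iota\rho_j\sqrt{qN}\le p_jD_j.$$

Now condition on $\mathcal H$, on the event $\mathcal E$, and consider an epoch with parameter $p$. By (I2), its last round is fixed, and each probe is an investor with probability $p$. An investor's Exp3 faces a two-armed problem whose length and reward laws are fixed.

With its learning rate tuned for $N$ rounds, Exp3 has expected regret at most $2\sqrt N$ against each arm on any such problem (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Its expected gain over the incumbent is therefore at least $(G^{\rm fr})_+-2\sqrt N$.

By Lemma 1(b), the conditional expected gain of all investors of the epoch, net of their charges, is at least
$$p\sum_{q,t}\Big[\frac\alpha2(G_{q,t})_+-\sqrt{2N\iota}-2\sqrt N-48\iota\rho_j\sqrt N\Big]\ge p\Big[\frac\alpha2\sum_{q,t}(G_{q,t})_+-D_j\Big].\tag{4}$$
Here $G$ is evaluated at the end of the epoch.

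The right side of (4) is always at least $-pD_j$. If the epoch ends in an alarm, then Lemmas 1(c) and 2 give $\sum_t(G_{q,t})_+\ge\bar S_{j,q}\ge\Lambda_j/2$ for some $q$. In that case (4) is at least $p(\alpha\Lambda_j/4-D_j)=2pD_j$.

Every epoch except possibly the last ends in an alarm. If the last epoch has parameter $p>p_j$, its predecessor has gained at least $pD_j$, which covers its possible loss. So the sum of (4) over all epochs is at least $-p_jD_j$. On $P_j$, all epochs end in alarms and the last has $p=1$, so the sum is at least $2D_j$.

Take expectations, subtract the auditors' charge, and use $2p_jD_j\le\omega/(2L)$. ∎

*Proof of Theorem 1.* Let $H_j$ be the sum of $f_{n,t}(u_{n,t})-f_{n,t}(h_{n,t})$ over all cells in rounds when the incumbent has level $j$. Then
$$R^{N,T}(u)=\sum_{j=0}^LH_j-\sum_{j=1}^L\Gamma_j.$$

The type of a round is independent of the incumbent and of its proposals in that round. So $\mathbb E[H_j]$ is twice the expectation of the part of $H_j$ that comes from main rounds. This gives $\mathbb E[H_0]\le2\bar R(\mathcal A,u)$. For $j\ge j_*$, together with Lemma 1(e), it gives
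$$\mathbb E[H_j]\le2T\rho_j\sqrt N\,\Pr[P_j\cap\mathcal E]+2NT\Pr[\mathcal E^c].$$

Since $D_j\ge T\rho_j\sqrt N$, the gain in Lemma 4 cancels the first term. Also $|\Gamma_j|\le NT$. Hence
$$\mathbb E[R^{N,T}(u)]\le\sum_{j<j_*}\mathbb E[H_j]+\frac\omega2+3LNT\Pr[\mathcal E^c]\le\sum_{j<j_*}\mathbb E[H_j]+\omega.$$
For $j_*=1$ this proves (3).

In general, $\sum_{j<j_*}H_j$ is the regret of the proposals over the rounds in which level $j_*$ is alive. These rounds form at most $\iota$ epochs, and only the last round of an epoch can raise an alarm. On $\mathcal E$, Lemma 3 therefore bounds the sum by $\iota(B+T)$. The event $\mathcal E^c$ contributes at most $1$ to its expectation. Substituting $1/p_{j_*}\le1+8LD_{j_*}/\omega$ and using $c_{\max}\le T\rho_{j_*}$ proves (2). ∎

## Appendix B. Proof of Corollary 2

Give $\mathcal A$ and the baseline the raw observations. For the statistics of Algorithm 1, clip each reward to $[-M,M]$ with $M=O(\sqrt\iota)$, and map this interval affinely to $[0,1]$. Clipping changes each mean by at most $1/(NT)$, so it changes any regret by at most $2$.

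On $m$ rounds with action sets fixed in advance, the following bounds hold with probability $1-\delta$, up to factors polylogarithmic in $m$, $d$ and $1/\delta$:

- SupLinUCB has regret $\sqrt{dm}$ when there are $\mathrm{poly}(d)$ actions (Chu et al., 2011). Its analysis uses the noise only through a sub-Gaussian tail bound.
- OFUL has regret $d\sqrt m$ for arbitrary action sets (Abbasi-Yadkori et al., 2011).

Restarting on blocks of doubling length makes these bounds hold for all $m$ at once. The resulting baseline is valid, with all $c_t$ equal to its scale, which is $\widetilde O(\rho)$. Apply Theorem 1 with $L=1$ and with $\omega$ equal to this scale times $\sqrt N$, and undo the rescaling.

The Gaussian contexts have covariance of norm $O(1/d)$. Their norms are all polylogarithmic outside an event that contributes $O(1)$ to the expected regret. Condition on the contexts, rescale them, and apply the same argument. ∎

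## Appendix C. Proof of Theorem 3

The context in round $n$ is $n$. The two actions are *safe* ($-1$) and *risky* ($+1$), so a policy is an element of $\{\pm1\}^N$. The policy $\pi_0$ is always safe.

Choose a uniformly random polynomial of degree less than $\ell$ over a field of characteristic two and size in $[N,2N)$. Evaluate it at $N$ distinct points and keep one bit of each value. This gives a random $\pi\in\{\pm1\}^N$ with $\ell$-wise independent uniform coordinates. Its support $\Pi$ has size at most $(2N)^\ell$.

Fix $\delta\in(0,1]$. The safe action pays $1/2+\delta/8$. The risky action pays $(1+y_n)/2$, where $y_n\in\{\pm1\}$. We use two kinds of task.

- In a *null* task, the $y_n$ are independent and uniform. Then $\pi_0$ is optimal.
- In a *hard* task, $\pi$ is drawn as above, and the $y_n$ are conditionally independent with means $\delta\pi_n$. Then $\pi$ is optimal.

The next lemma is a single-task trade-off of the kind proved by Marinov and Zimmert (2021). We prove the version we need using bounded independence plus noise, an idea from Haramaty et al. (2018).

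We also use a theorem of Sherstov et al. (2021). If $g:\{\pm1\}^N\to\{0,1\}$ is computed by a decision tree of depth $m$, then for every $i\ge1$ its Fourier coefficients satisfy
$$\sum_{|S|=i}|\hat g(S)|\le C_1^{\,i}\sqrt{\binom mi(1+\log N)^{i-1}},\tag{5}$$
where $C_1$ is a numerical constant.

**Lemma 5.** *Let $\ell'=c\ell/\log N$ with $c$ sufficiently small, and let $\sqrt{8\ell'/N}\le\delta\le1$. Every single-task learner has expected regret at least $\ell'/(16\delta)$ on the null task, or at least $\delta N/200$ on the random hard task.*

*Proof.* Let $M=\ell'/\delta^2\le N/8$. Let $g$ indicate that the learner makes at most $M$ risky pulls. For each value of the learner's randomness, $g$ is a decision tree in $y$ of depth at most $M$.

On the hard task, $\mathbb E\prod_{n\in S}y_n=\delta^{|S|}\,\mathbb E\prod_{n\in S}\pi_n$. This vanishes for $1\le|S|\le\ell$. By (5) and $\binom mi\le(em/i)^i$,
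$$|\mathbb E_{\rm hard}\,g-\mathbb E_{\rm null}\,g|\le\sum_{i>\ell}\Big(C_1\delta\sqrt{eM(1+\log N)/\ell}\Big)^i\le\sum_{i>\ell}2^{-i}\le\frac14$$
when $c$ is small enough. The bound remains true after averaging over the learner's randomness.

If $\mathbb E_{\rm null}\,g\le1/2$, the regret on the null task is at least $\frac12M\cdot\frac\delta8=\ell'/(16\delta)$.

Otherwise $\mathbb E_{\rm hard}\,g\ge1/4$. By pairwise independence and Chebyshev's inequality, $\pi$ has fewer than $N/4$ risky coordinates with probability at most $4/N\le1/8$. So with probability at least $1/8$, the learner plays safe in at least $N/8$ rounds where $\pi$ is risky. Each such round costs $3\delta/8$, which gives expected regret at least $3\delta N/512\ge\delta N/200$. ∎

*Proof of Theorem 3.* Set $\delta=\ell'T/(32\omega)$. The conditions on $\omega$ place $\delta$ in the range of Lemma 5.

When all tasks are null, some task $t$ has expected regret at most $\omega/T<\ell'/(16\delta)$. Form a single-task learner that plays task $t$ and simulates the other null tasks. By Lemma 5, its expected regret on the random hard task is at least $\delta N/200=\ell'NT/(6400\omega)$. The same bound then holds for some fixed $\pi\in\Pi$. ∎

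## Appendix D. Proof of Theorem 4

**Lemma 6.** *There is a numerical constant $C\ge1$ such that, for every $\gamma\ge\iota$, some baseline has coefficient $2C\sqrt K\gamma$ against the advice and coefficient $C\sqrt K(\gamma+\ell(\pi)/\gamma)$ against each policy $\pi$.*

*Proof.* We use Exp4-IX (Neu, 2015), restarted on blocks of length $J=1,2,4,\dots$. The advice has prior weight $1/2$, and policy $\pi$ has weight $\mu(\pi)/2$. Write $\ell(e)=1$ when the expert $e$ is the advice. Then every expert $e$ has weight at least $\exp(-\ell(e))$.

Within a block, let $\eta=\gamma/\sqrt{KJ}$. Let $z_i(a)\in[0,1]$ be one minus the reward of action $a$ in round $i$, and let $\nu_i$ be the distribution of the played action $b_i$. The algorithm runs exponential weights with learning rate $\eta$ on
$$\tilde z_i(a)=\frac{z_i(a)\,\mathbb 1\{a=b_i\}}{\nu_i(a)+\eta/2}.$$

These estimates satisfy
$$\sum_a\nu_i(a)\tilde z_i(a)=z_i(b_i)-\frac\eta2\sum_a\tilde z_i(a),\qquad\sum_a\nu_i(a)\tilde z_i(a)^2\le\sum_a\tilde z_i(a).$$
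Hence the standard inequality for exponential weights gives, on every prefix of the block,
$$\sum_iz_i(b_i)\le\sum_i\tilde z_i(e_i)+\frac{\ell(e)}\eta+\eta\sum_{i,a}\tilde z_i(a),$$
where $e_i$ is the action of expert $e$.

Lemma 1 of Neu (2015) states that, for predictable weights $\lambda_{i,a}\in[0,\eta]$, we have $\sum_{i,a}\lambda_{i,a}(\tilde z_i(a)-z_i(a))\le x$ with probability at least $1-e^{-x}$. Apply it with $x=2\iota$ to both sums on the right. Then use Azuma's inequality to pass from rewards to their means.

With probability at least $1-3e^{-2\iota}$, the regret against $e$ on a given prefix is at most
$$\frac{\ell(e)+2\iota}\eta+\eta KJ+2\iota+4\sqrt{J\iota}=O\Big(\sqrt{KJ}\,\big(\gamma+\ell(e)/\gamma\big)\Big).$$
Take a union bound over at most $N$ prefixes, and sum over the blocks. ∎

*Proof of Theorem 4.* Let $\mathcal B_j$ be the baseline of Lemma 6 with $\gamma_j=2^j\iota$ and scale $\rho_j=2C\sqrt K\gamma_j$. Use every $j\ge1$ with $\rho_j\le\sqrt N$. Run Algorithm 1 with any $\mathcal A$ and with $\omega=T\sqrt{KN}$.

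Let $\bar\ell$ and $\ell_{\max}$ be the mean and maximum of the $\ell(\pi_t)$. Let $j_*$ be the first index with $\gamma_{j_*}^2\ge\bar\ell$, so that $\gamma_{j_*}\le2\iota\sqrt{\bar\ell}$. If $\rho_{j_*}>\sqrt N$, the claim follows from the trivial bound $NT$.

Otherwise, Lemma 6 shows that every $\mathcal B_j$ with $j\ge j_*$ is valid, since its coefficients average to $C\sqrt K(\gamma_j+\bar\ell/\gamma_j)\le\rho_j$. Moreover,
$$T\rho_{j_*}\sqrt N=\widetilde O\big(T\sqrt{KN\bar\ell}\big),\qquad\frac{T\rho_{j_*}c_{\max}N}{\omega}=2C^2\sqrt{KN}\,(\gamma_{j_*}^2+\ell_{\max})=\widetilde O\big(\sqrt{KN}\,\ell_{\max}\big).$$
The theorem follows from (2). ∎

## Appendix E. Proof of Theorem 5

Use the tasks of Appendix C with $\delta=\sqrt{8\ell'/(\phi N)}$, which lies in the range of Lemma 5. Independently make each task hard with probability $\phi$ and null otherwise.

Fix a task. Simulating all the other tasks from their distribution turns the multi-task algorithm into a single-task learner. By Lemma 5, the expected regret on the fixed task is at least
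$$\min\Big\{(1-\phi)\frac{\ell'}{16\delta},\ \phi\,\frac{\delta N}{200}\Big\}=\Omega\big(\sqrt{\phi\ell'N}\big).$$
Summing over the $T$ tasks proves the theorem. ∎
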